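# A sharp threshold for autonomous call admission in cellular networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the call admission algorithm of Beigy and Meybodi, each base station tunes its own fractional guard channel parameter until its handoff dropping probability meets a target $p$. Their analysis treats one cell with given handoff traffic. We determine how far it extends to networks with arbitrary mobility, where the handoff traffic of a cell is produced by the other cells. We use the flow balance model with $C$ channels per cell, and with new call loads and call completion probabilities between fixed positive bounds. For each $C\ge3$ we give an explicit critical target $p_C$, which exceeds $1/8$ and tends to $(3-\sqrt5)/2$. If $C\le2$ or $p\ge p_C$, every network has a unique equilibrium, and rounds of exact local tuning converge to it geometrically. If $C\ge3$ and $p<p_C$, finding an equilibrium to within some constant accuracy is PPAD-complete, even when all traffic parameters are known centrally. The hardness, which uses specially constructed mobility patterns, also holds in the exact Markov model of the network.

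*Keywords:* Adaptive call admission control; Limited fractional guard channel policy; Loss networks; PPAD-completeness

## 1. Introduction

A cell of a mobile network serves new calls and calls handed off from other cells. Losing an ongoing call is worse than refusing a new one, so the *guard channel policy* refuses new calls once the occupancy reaches a threshold [1]. The *limited fractional guard channel policy* (LFG) randomizes at the threshold, which gives it a real parameter $x=T+\pi$. Its best value is the largest one that keeps the handoff dropping probability at most a target $p$ [2].

Computing this value requires the traffic parameters. Beigy and Meybodi [3] instead place in each base station a learning automaton, whose penalty is the distance between the measured dropping probability and $p$. They stress that the algorithm is *autonomous*: neighboring cells exchange no information. Their optimality theorem and their simulations concern one cell with a fixed handoff rate. In a network, however, every change of $x$ changes the handoff rates of other cells, which then adapt in turn.

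When the number of guard channels is fixed, this feedback is harmless: Haring et al. [4] showed that the handoff rate of a homogeneous network is the unique solution of its fixed point equation. Mobile networks with several call sizes can have several stable points [5], and parallel self-optimizing mechanisms, admission control among them, can destabilize one another [6]. The closest complexity results come from economics. Equilibria are PPAD-hard to compute in threshold games [7], and in second-price auctions whose bidders throttle their participation to meet budgets [8,9]. Hajiaghayi and Mahdavi [10] obtain sharp complexity thresholds for network Cournot competition. We know of no uniqueness criterion or complexity bound for guard channels that respond to the traffic they generate.

In this paper, we grant every cell a perfect solution of the single cell problem and ask whether the network can settle. The answer depends only on $C$ and $p$. With at most two channels, or with $p\ge p_C$, autonomous adaptation converges in every network of the flow balance model. In all other cases, finding an approximate equilibrium is PPAD-complete. Unless PPAD has polynomial time algorithms, neither a better learning rule nor an exchange of information can then give fast convergence in every network. These cases include every $C\ge3$ with $p\le1/8$. We also show, in a smooth deterministic model, that one of the operating points simulated in [3] is unstable in a homogeneous ring.

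The main step is to determine exactly when an optimally tuned cell can amplify a change in its handoff traffic. The reduction starts from the Pure-Circuit problem [11]. It uses the approximation argument for neural networks [12] and, like [10], builds a large gain from a chain of small ones. The passage to the Markov model bounds a variance by a contracting coupling, as in [13]. The instability proof is a steady state gain argument in the manner of Niederlinski [14].

Section 2 studies one cell, and Section 3 defines the network problem. Section 4 introduces the critical target, and Section 5 gives the main theorems. Section 6 treats the homogeneous ring, and Section 7 concludes. The longer proofs are in two appendices.

## 2. Performance of an optimally tuned cell

Fix the number of channels $C\ge1$ and the target $p\in(0,1)$. Take the mean channel holding time as the unit of time. New and handoff calls arrive as Poisson streams of rates $a>0$ and $h\ge0$. With parameter $x\in[0,C]$, a new call that finds $k$ busy channels is accepted with probability $\phi_x(k)=\min\{1,\max\{0,x-k\}\}$. The steady state probabilities satisfy

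$$(k+1)P_{k+1}=(h+a\phi_x(k))P_k,\qquad 0\le k<C. \tag{1}$$

The dropping probability is $B(a,h,x)=P_C$, a definition that we keep for $h=0$. The carried load is $L(a,h,x)=\sum_k kP_k$. All numbered properties are proved in Appendix A.

**Property 1.** *Wherever $B>0$, it is strictly increasing in $h$ and in $x$. Moreover $0\le\partial L/\partial h\le1$.*

Hence the penalty $|B(a,h,x)-p|$ of [3] has a unique minimizer $x=X_a(h)$, which is continuous in $h$. We call

$$F_a(h)=L(a,h,X_a(h))$$

the *response* of the cell, and omit $a$ when it is clear.

Let $\bar h$ be the load at which an Erlang loss system with $C$ channels has loss probability $p$. Then $X=C$ for $h\le\bar h-a$, and $X=0$ for $h\ge\bar h$. In the *active range* $\bar h-a<h<\bar h$, the dropping probability equals $p$ and $X$ is strictly decreasing.

**Property 2.** *The response is continuous and piecewise rational, with finitely many pieces. Suppose that $h>0$ is in the active range and that $X(h)=T+\pi$, with $T$ an integer and $0<\pi<1$. Let $m$ be the carried load of an Erlang system with $T$ channels and load $a+h$. Then*

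$$F'(h)=U-\frac Wh,\qquad W=\sum_{k>T}(C-k)(k-m)P_k,\qquad U\ge0. \tag{2}$$

*Wherever $F$ is differentiable,*

$$F'(h)\le1,\qquad \frac{hF'(h)}{F(h)}\le\max\Big\{1-p,\ \frac{\bar h}{\bar h+a}\Big\}. \tag{3}$$

The term $-W/h$ is the effect of adaptation. More handoff traffic makes the cell reserve more channels, and its carried load may fall.

## 3. Equilibria of a network

A network has $n$ cells with new call loads $a_1,\dots,a_n$. A call that releases its channel in cell $i$ moves to cell $j\ne i$ with probability $q_{ij}$, and otherwise ends. We put $q_{ii}=0$. The network is *$K$-bounded* if, for all $i$,

$$1/K\le a_i\le K,\qquad \sum_jq_{ij}\le1-1/K.$$

As in [1,4], the *flow balance model* treats each handoff stream as Poisson and matches the rates. Given parameters $x=(x_1,\dots,x_n)$, the carried loads $y_i$ and handoff loads $h_i$ satisfy

$$y_i=L(a_i,h_i,x_i),\qquad h_i=\sum_jq_{ji}y_j. \tag{4}$$

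By Property 1, these equations define an $\ell_1$ contraction in $y$ with factor $1-1/K$, so they have a unique solution.

We call $x$ an *$\varepsilon$-equilibrium* if, for every $i$,

$$|B(a_i,h_i,x_i)-p|\le\min_{\xi\in[0,C]}|B(a_i,h_i,\xi)-p|+\varepsilon. \tag{5}$$

An *equilibrium* is the case $\varepsilon=0$, in which every cell has solved the problem of [3] for the traffic that it receives. Equilibria correspond one-to-one to the fixed points of

$$\Phi(y)_i=F_{a_i}\Big(\sum_jq_{ji}y_j\Big),\qquad y\in[0,C]^n,$$

and exist by Brouwer's theorem. By *autonomous adaptation* we mean the iteration $y(t+1)=\Phi(y(t))$. In each round, every cell tunes itself exactly to its current handoff load.

PPAD [15] is the class of search problems for which approximate Brouwer fixed points and Nash equilibria are complete. In statements about complexity, $C$, $K$ and $p$ are fixed, and $p$ and the input data are rational. We use the following result.

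**Pure-Circuit** [11, Theorem 2.1 and Remark 2]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is an output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to each node, subject to two rules.

- For a NOR gate with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$, and if either input is $1$, then $w$ is $0$.
- For a PURIFY gate with input $u$ and outputs $v,w$: at least one output is in $\{0,1\}$, and if $u$ is in $\{0,1\}$, then both outputs equal $u$.

Finding a solution is PPAD-complete, even if each node serves as an input for at most four nodes.

## 4. The critical dropping probability

Let $C\ge3$ and define

$$\omega(h)=\frac{h^C/C!}{\sum_{k=1}^Ch^k/k!},$$

$$D_C(h)=\sum_{k=1}^C\big(k(C-k)-h\big)\frac{h^{k-1}}{k!}=C-1+\sum_{k=1}^{C-1}(C-2-k)\frac{h^k}{k!}-\frac{h^C}{C!}.$$

The function $\omega$ increases from $0$ to $1$. The coefficients of $D_C$ change sign once, so $D_C$ has one positive root. It is positive before that root and negative after it. For $C\ge4$ let $s_C$ be this root, and put $s_3=\sqrt2$. The *critical target* is

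$$p_C=\omega(s_C). \tag{6}$$

In particular $p_3=2/(8+3\sqrt2)$.

**Table 1.** Critical targets, rounded.

| $C$ | 3 | 4 | 5 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p_C$ | 0.163 | 0.191 | 0.208 | 0.229 | 0.262 | 0.382 |

**Property 3.** *We have $s_4>2.73$, $p_4>0.19$, and $s_C\ge C-1$ for $C\ge5$. Also $p_C>1/8$ for all $C\ge3$, and $p_C\to(3-\sqrt5)/2$ as $C\to\infty$.*

The threshold can be understood from a line of cells that all work at handoff load $h$, each passing a fraction $q$ of its departures to the next. A small disturbance is multiplied by $qF'(h)$ at each step. Necessarily $q<1$ and $qF(h)\le h$. Amplification therefore requires both $|F'|>1$ and $h|F'|/F>1$. The next two properties show that this is possible exactly when $C\ge3$ and $p<p_C$.

**Property 4.** *In the setting of (2), the following hold.*

*(i) If $C\le2$, or $C=3$ and $p\ge p_3$, then $W\le\theta F(h)$ for all $a\le K$, where $\theta<1$ depends only on $C$, $p$ and $K$.*

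*(ii) If $C\ge4$ and $p\ge p_C$, then $W\le h$.*

**Property 5.** *Let $C\ge3$ and $p<p_C$. There are a rational $a>\bar h$ and loads $0<h^\circ<h^*<\bar h$ such that:*

*(i) $F_a$ is analytic at $h^*$, and $-F_a'(h^*)>\max\{1,\ F_a(h^*)/h^*\}$;*

*(ii) the one-sided derivatives of $F_a$ at $h^\circ$ differ, and the right derivative is nonzero.*

## 5. Convergence and hardness of autonomous call admission

**Theorem 1.** *Let $C\le2$, or let $C\ge3$ and $p\ge p_C$. Every $K$-bounded network has a unique equilibrium. If $y^*$ is its vector of carried loads, then autonomous adaptation satisfies, from every start,*

$$\max_i|y_i(t)-y_i^*|\le A\,n\,\theta^t,$$

*where $A$ and $\theta<1$ depend only on $C$, $p$ and $K$. An $\varepsilon$-equilibrium can be computed in time polynomial in the input length and $\log(1/\varepsilon)$.*

**Proof.** If $C\ge4$, Properties 2 and 4 give $|F'|\le1$. Hence $\Phi$ contracts $\ell_1$ distances by the factor $1-1/K$.

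If $C\le3$, they give $|hF'/F|\le\theta$ for some $\theta<1$. We have $F\ge p$ when $X<C$, and $F\ge a/(1+a)$ when $X=C$. After one round, therefore, all $y_i$ are bounded below by a positive constant. Use the metric $d(y,y')=\max_i|\log(y_i/y_i')|$. A cell either has no incoming traffic or satisfies $|\log(h_i/h_i')|\le d(y,y')$. Thus $d(\Phi(y),\Phi(y'))\le\theta d(y,y')$. In both cases the contraction principle gives uniqueness and the rate.

For the computation, iterate with rounding and find $X(h_i)$ by bisection. For $h\le nC$, the functions $B$ and $L$ have Lipschitz constants polynomial in $n$. The resulting pair $(x,y)$ thus solves (4) up to a geometrically small error. Since (4) is a contraction, the true loads for $x$ are geometrically close to $y$, and (5) follows. □

For the rest of this section, let $C\ge3$ and $p<p_C$, and give every cell the load $a$ of Property 5. Choose a rational $q$ with

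$$1/|F'(h^*)|<q<\min\{1,\ h^*/F(h^*)\},$$

and put

$$b=h^*-qF(h^*)>0,\qquad G(h)=b+qF(h),\qquad \gamma=-G'(h^*)>1. \tag{7}$$

A *source* is a cell with no incoming handoff traffic. It carries the constant load $F(0)>0$. Any positive constant can be added to the handoff load of a cell by finitely many sources, each sending it less than half of its departures. We call such a constant a *bias*.

**Example.** Let two cells have bias $b$ and send each other the fraction $q$ of their departures. A round of adaptation maps $(h_1,h_2)$ to $(G(h_2),G(h_1))$. The map $G\circ G$ is bounded and has slope $\gamma^2>1$ at its fixed point $h^*$, so it has another fixed point $h'>h^*$. Since $G'\le q<1$, the only fixed point of $G$ is $h^*$. Hence $h''=G(h')\ne h'$. The network has the three equilibria $(h^*,h^*)$, $(h',h'')$ and $(h'',h')$, and adaptation started at $(h',h')$ cycles forever.

So uniqueness and convergence fail for every pair $(C,p)$ that Theorem 1 excludes. The next theorem shows that the difficulty is not confined to this particular iteration.

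**Theorem 2.** *Let $C\ge3$ and $p<p_C$. There are constants $K$ and $\varepsilon>0$, depending only on $C$ and $p$, such that finding an $\varepsilon$-equilibrium of a $K$-bounded network is PPAD-complete. Hardness holds even for networks of bounded degree in which all cells have the same new call load and every equilibrium has dropping probability exactly $p$ in every cell.*

The hardness does not depend on treating handoff streams as Poisson. In the *Markov model*, the state is the vector $N$ of occupancies. New calls arrive at cell $i$ at rate $a_i$ and are accepted with probability $\phi_{x_i}(N_i)$. Each call releases its channel at rate $1$, moves according to $(q_{ij})$, and is dropped if its new cell is full. Put $\Lambda_i=\sum_jq_{ji}N_j$. In steady state, the fraction of handoff calls dropped by cell $i$ is

$$\bar B_i(x)=\mathbb E\big[\Lambda_i\mathbf 1\{N_i=C\}\big]\big/\mathbb E\Lambda_i.$$

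If $\mathbb E\Lambda_i=0$, we put $\bar B_i=\Pr[N_i=C]$.

**Theorem 3.** *Let $C\ge3$ and $p<p_C$. There are constants $K$ and $\varepsilon>0$ for which the following problem is PPAD-hard. Given a $K$-bounded network in which some $x$ satisfies $\max_i|\bar B_i(x)-p|\le\varepsilon/2$, find $x$ with $\max_i|\bar B_i(x)-p|\le\varepsilon$.*

Theorems 2 and 3 are proved in Appendix B. They apply to learning algorithms because the Markov model can be simulated. Suppose that an adaptive algorithm, with any amount of communication, found such an $x$ in all these networks with probability $2/3$, using polynomially many calls and computation steps. Then every problem in PPAD would have a randomized polynomial time algorithm.

## 6. A homogeneous ring

The networks of Theorem 2 are specially constructed, but amplification also occurs in the homogeneous setting of [3]. Consider a ring with an even number of identical cells, each sending the fraction $q/2$ of its departures to each neighbor. If $h=qF(h)$, the single cell optimum $X(h)$ gives a symmetric equilibrium.

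Model a cell together with its controller by a system $\dot z=f(z,h(t))$ with carried load $\ell(z)$, where $f$ and $\ell$ are continuously differentiable. The finite dimensional state $z$ may contain the occupancy probabilities, the parameter $x$ and any further memory. We say that the controller *solves the single cell problem at $h$* if two conditions hold:

- For each constant input $h'$ near $h$ there is a rest point $z(h')$, continuous in $h'$, with $\ell(z(h'))=F(h')$.
- All eigenvalues of $A=\partial_zf(z(h),h)$ have negative real part.

**Theorem 4.** *Suppose that $h=qF(h)$ and $qF'(h)<-1$. If all cells use the same controller, and it solves the single cell problem at $h$, then the symmetric rest point of the ring is unstable.*

**Proof.** Let $e=\partial_hf$ and $c=\partial_z\ell$ at the rest point, and let $\chi(s)=c(sI-A)^{-1}e$. The implicit function theorem gives $z'(h)=-A^{-1}e$, so $\chi(0)=F'(h)$. The function $\chi$ is continuous on $[0,\infty)$ and tends to $0$. Hence $q\chi(s)=-1$ for some $s>0$.

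Put $\xi=(sI-A)^{-1}e$, and perturb the even cells by $\xi$ and the odd cells by $-\xi$. To first order, the input of an even cell changes by $-qc\xi=1$, so its state moves at rate $A\xi+e=s\xi$. The odd cells do the opposite. Thus $s$ is a positive eigenvalue of the linearized ring. □

Case 9 of Table 1 in [3] has $C=8$, $p=0.01$, and 30 new and 18 handoff calls per minute. With a mean holding time of $1/6$ minute, this gives $a=5$ and $h=3$. From (1) and $P_8=0.01$,

$$(P_3,\dots,P_7)\approx(0.2765,\ 0.2074,\ 0.1244,\ 0.0622,\ 0.0267),\qquad X(3)\approx2.126.$$

Here $m=72/41$, $F(3)\approx3.436$, $W\approx5.461$ and $U\approx0.009$, so $F'(3)\approx-1.812$. The handoff probability consistent with these loads is $q=3/F(3)\approx0.873$. Then $qF'(3)\approx-1.58$, and Theorem 4 applies.

## 7. Conclusions

In the flow balance model, exact local tuning of the LFG parameter converges in every network precisely when $C\le2$ or $p\ge p_C$. Otherwise, even a central controller with full information faces a PPAD-complete problem. The accuracy $\varepsilon$ in the hardness results is not explicit, and the hard networks are heavily loaded and need not be planar. Hardness for hexagonal layouts, and an analogue of Theorem 1 for the Markov model, remain open.

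## Appendix A

Put $w_j(h)=C(C-1)\cdots(C-j+1)/h^j$, with $w_0=1$. In the setting of (2), Eq. (1) and $P_C=p$ give

$$P_{C-j}=p\,w_j(h),\qquad 0\le j<C-T. \tag{A.1}$$

For $C\ge3$, define $\underline h$ by $\omega(\underline h)=p$. Then $\underline h<\bar h$ and $p\sum_{j=0}^{C-1}w_j(\underline h)=1$. Moreover, $p\ge p_C$ if and only if $\underline h\ge s_C$. We write

$$Z_g=\sum_{j=1}^{g-1}w_j,\qquad A_g=\sum_{j=1}^{g-1}j(g-j)w_j.$$

The polynomial $D_C(h)$ has the sign of $\sum_{j=0}^{C-1}(j(C-j)-h)w_j(h)$. At $h=\underline h$ we have $Z_C=(1-p)/p$, and therefore

$$\frac{pA_C}{\underline h}-1=\frac{(1-p)^2}{Cp}\cdot\frac{w_1A_C}{Z_C^2}-1\quad\text{has the sign of }D_C(\underline h). \tag{A.2}$$

**Proof (Property 1).** The first claim follows from

$$\frac1B=\sum_{k=0}^C\prod_{l=k}^{C-1}\frac{l+1}{h+a\phi_x(l)}.$$

Raising $h$ raises the occupancy in the likelihood ratio order, so $L$ is nondecreasing. Summing (1) gives $L=h(1-P_C)+a\sum_k\phi_x(k)P_k$. Both $1-P_C$ and the last sum are nonincreasing in $h$, so $\partial L/\partial h\le1$. □

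**Proof (Property 2).** An Erlang system with $T$ channels, load $r$ and loss probability $e$ has mean $m=r(1-e)$ and variance $r\,dm/dr=m-re(T-m)$. Since $T-m\ge1-e$,

$$0\le dm/dr\le(1-e)\,m/r. \tag{A.3}$$

Outside the active range the cell is an Erlang system with $C$ channels. Either its load is $a+h$ with $h\le\bar h$, or its load is $h$ with $e\ge p$. In both cases (A.3) gives (3).

In the active range, $X$ is an integer at only finitely many points. Elsewhere $P_0,\dots,P_T$ are proportional to the Erlang probabilities at load $r=a+h$, so

$$F=m+\sum_{k>T}(k-m)P_k.$$

By (A.1) this is rational in $h$. Differentiation gives (2) with $U=(P_0+\dots+P_T)\,dm/dr$. By (A.3), $U\le1$ and $U\le F/r$. Since $W\ge0$ and $h<\bar h$, (3) follows. □

**Proof (Property 3).** Direct evaluation gives $D_4(2.73)>0.02$ and $1/\omega(2.73)<5.26$, which proves the claims for $C=4$.

Let $C\ge5$ and $h=C-1$. In $\sum_j(j(C-j)-h)w_j$, the term $j=0$ equals $-(C-1)$ and all others are nonnegative. The terms $j=2,3$ contribute at least

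$$(C-3)(w_2+w_3)=(C-3)\frac{C(2C-3)}{(C-1)^2}>2(C-3)\ge C-1.$$

Hence $s_C\ge C-1$.

Now take $C\ge5$, $p=p_C$ and $h=s_C$. The weights $w_1,\dots,w_{C-1}$ are nonincreasing. After normalization they are therefore a mixture of uniform laws on $\{1,\dots,l\}$, for a random $l\le C-1$. Thus

$$\frac{w_1A_C}{Z_C^2}=\mathbb E\Big[\frac1l\Big]\,\mathbb E\Big[\frac{(l+1)(3C-2l-1)}6\Big]\ge\frac C6\,\mathbb E\Big[\frac1l\Big]\mathbb E[l]\ge\frac C6.$$

By (A.2), $p_C/(1-p_C)^2\ge1/6$, so $p_C>1/8$. This bound also holds for $C=3,4$.

For the limit, we have

$$p_C\sum_{j=0}^{C-1}w_j=1,\qquad \frac C{s_C}\,p_C\sum_{j=0}^{C-1}j\Big(1-\frac jC\Big)w_j=1,\qquad w_j\le\Big(\frac C{s_C}\Big)^j.$$

Pass to a subsequence on which $C/s_C\to z$ and $p_C\to p_\infty\ge1/8$. Then $w_j\to z^j$, and Fatou's lemma gives $z<1$. Dominated convergence gives $p_\infty=1-z$ and $z^2=p_\infty$. Hence $p_\infty=(3-\sqrt5)/2$. □

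**Proof (Property 4).** (i) If $C\le2$, or $C=3$ and $T\ge1$, then $W\le\sum_{k<C}kP_k=F-Cp\le(1-p)F$.

Let $C=3$ and $T=0$. Then $F-W=3p(1-2/h^2)$. By (A.1), $P_0=1-p(1+3/h+6/h^2)$, which increases with $h$ and vanishes at $\underline h\ge\sqrt2$. On the other hand,

$$P_0\ge\frac{P_1}{a+h}\ge\frac{6p}{\bar h^2(K+\bar h)}.$$

So $h\ge\sqrt2+c$ for some $c=c(p,K)>0$. Hence $F-W$ is bounded below by a positive constant, which suffices because $F\le3$.

(ii) Put $g=C-T$, $\delta=T-m$ and $r=a+h$. In the active range, $r>\bar h>\underline h\ge s_C$. By (A.1),

$$W=p\sum_{j=1}^{g-1}j(g+\delta-j)\,w_j(h).$$

If $g=1$, then $W=0$. If $h\ge\underline h$, then $g+\delta\le C$ and (A.2) give $W\le pA_C(\underline h)\le\underline h\le h$. If $g=C$, then (A.1) forces $h\ge\underline h$. We may therefore assume that $h<\underline h$ and $2\le g\le C-1$.

All arrival rates in (1) are at most $r$. Consequently

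$$\frac{1-p}p\ge Z_g+\kappa w_{g-1},\qquad\text{where}\quad \kappa=\sum_{j=g}^{C-1}\prod_{i=g}^j\frac{C-i+1}r.$$

Since $1/h=w_1/C$, we obtain

$$\frac Wh\le\frac{(1-p)^2}{Cp}R(h),\qquad R(h)=\frac{w_1\sum_{j=1}^{g-1}j(g+\delta-j)w_j}{(Z_g+\kappa w_{g-1})^2}. \tag{A.4}$$

First let $C=4$, so that $p>0.19$.

- If $g=2$, then $\delta\le2/r+4/r^2\le\kappa$. Hence $R=(1+\delta)/(1+\kappa)^2\le1$ and $W/h\le0.81^2/0.76<1$.
- If $g=3$, then $\delta=1/(1+r)<1/3$, so $W\le(2+2\delta)(1-p)<2.16$. Also $p(1+4/h+12/h^2)\le1$ forces $h>2.2$.

Now let $C\ge5$. By (A.2) and (A.4), it suffices to prove that $R(h)$ is at most the value of $w_1A_C/Z_C^2$ at $\underline h$. We do this in three steps.

*Step 1: $R$ is nondecreasing in $h$ when $g$, $\delta$ and $\kappa$ are held fixed.* Let $J$ have probabilities $w_j/Z_g$ on $\{1,\dots,g-1\}$. Then

$$R=\big(\Pr[J=1]\,\mathbb EJ\big)\Big(g+\delta-\frac{\mathbb EJ^2}{\mathbb EJ}\Big)\big(1+\kappa\Pr[J=g-1]\big)^{-2}.$$

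Raising $h$ lowers both $J$ and its size-biased version in the likelihood ratio order. So the last two factors, which are positive, are nondecreasing. The logarithmic derivative of the first factor with respect to $\log h$ is $2\mathbb EJ-1-\mathbb EJ^2/\mathbb EJ$.

The sequence $w_j$ is log-concave, so $\Pr[J>i+l]\le\Pr[J>i]\Pr[J>l]$ for all $i,l\ge0$. Summing over $i$ and $l$ gives $\mathbb E[J(J+1)/2]\le(\mathbb EJ)^2$. The derivative is therefore nonnegative.

Thus $R(h)\le R(\underline h)$. From now on all weights are evaluated at $\underline h\ge C-1$, so that $w_1\ge w_2\ge\cdots$.

*Step 2: removing $r$.* Put $\rho=\underline h/r<1$ and $\lambda=\delta/T\in[0,1]$. The number $\delta$ is the mean number of idle channels in the Erlang system with $T$ channels and load $r$. Successive probabilities of that number have ratios at most $T/r\le\rho$. Hence $\delta\le\sum_{i=1}^T\rho^i$. Chebyshev's sum inequality gives

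$$\kappa w_{g-1}=\sum_{i=1}^Tw_{g-1+i}\,\rho^i\ge\lambda(Z_C-Z_g).$$

Let $A_g'=\sum_{j=1}^{g-1}j(C-j)w_j$. Since $g+\delta=(1-\lambda)g+\lambda C$,

$$\frac{R(\underline h)}{w_1}\le\frac{(1-\lambda)^2A_g+\lambda(1-\lambda)(A_g+A_g')+\lambda^2A_g'}{(1-\lambda)^2Z_g^2+2\lambda(1-\lambda)Z_gZ_C+\lambda^2Z_C^2}.$$

Clearly $A_g'\le A_C$. Comparing term by term, the right side is at most $A_C/Z_C^2$ provided that

$$\frac{A_g}{Z_g^2}\le\frac{A_C}{Z_C^2},\qquad \frac{A_g+A_g'}{Z_g}\le\frac{2A_C}{Z_C}. \tag{A.5}$$

*Step 3: both left sides of (A.5) are nondecreasing in $g$ for $2\le g\le C$.* This proves (A.5), since equality holds at $g=C$. For $g<C$, put

$$u=w_g/Z_g\le1,\qquad \nu=\sum_{j=1}^{g-1}jw_j/Z_g\le g/2.$$

Then $Z_{g+1}=(1+u)Z_g$. Since the weights are nonincreasing,

$$Z_g^2=\sum_{j=1}^{g-1}w_j\Big(w_j+2\sum_{j<i<g}w_i\Big)\ge w_gZ_g\big(2(g-\nu)-1\big),$$

that is, $2u(g-\nu)\le1+u$. Jensen's inequality gives $A_g\le Z_g\nu(g-\nu)$. Hence

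$$2uA_g\le Z_g\nu(1+u). \tag{A.6}$$

For the first ratio, (A.6) gives

$$A_{g+1}-A_g=Z_g(\nu+gu)\ge Z_g\nu(1+2u)\ge Z_g\nu(1+u)(1+u/2)\ge(2u+u^2)A_g.$$

For the second, put $S_g=A_g+A_g'=2A_g+(C-g)\nu Z_g$. Then (A.6) gives

$$S_{g+1}-S_g=Z_g\big[\nu+gu(C-g+1)\big]\ge Z_g\big[\nu+\nu u(C-g+1)\big]\ge uS_g.\qquad\square$$

**Proof (Property 5).** Put $\hat P_k(h)=p\,w_{C-k}(h)$ for $1\le k\le C$, and define

$$F_0=\sum_{k=1}^Ck\hat P_k,\qquad W_0=-hF_0'=\sum_{k=1}^Ck(C-k)\hat P_k.$$

We have $\underline h<s_C$, and we claim that

$$W_0(\underline h)>\max\{\underline h,\ F_0(\underline h)\}. \tag{A.7}$$

By (A.2), $W_0(\underline h)>\underline h$ follows from $D_C(\underline h)>0$. This holds for $C\ge4$ by the definition of $s_C$. It holds for $C=3$ because $D_3=2-h^2/2-h^3/6$ is positive on $(0,\sqrt2]$.

Next, $W_0-F_0$ has the sign of $\sum_{k=1}^Ck(C-1-k)h^k/k!$. The coefficients change sign once, so it suffices to show that this polynomial is nonnegative at $s_C$. For $C=3$ it is $h-h^3/2$, which vanishes at $\sqrt2$.

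For $C\ge4$, let $Y$ be a Poisson variable of mean $s_C$ conditioned on $\{1,\dots,C\}$. Then $\mathbb E[Y(C-Y)]=s_C$ and

$$\mathbb EY=s_C-s_C\Pr[Y=C]+\Pr[Y=1].$$

By Property 3, $s_C\ge(C+1)/2$, so $s_C^C\ge C!$. This says that $s_C\Pr[Y=C]\ge\Pr[Y=1]$. Hence $\mathbb EY\le\mathbb E[Y(C-Y)]$, which completes the proof of (A.7).

For $h^\circ$ slightly above $\underline h$, define $a$ by

$$a+h^\circ=\hat P_1(h^\circ)\Big/\Big(1-\sum_{k=1}^C\hat P_k(h^\circ)\Big).$$

This $a$ is continuous in $h^\circ$ and tends to infinity as $h^\circ\downarrow\underline h$. We can therefore choose $h^\circ<h^*<\bar h$ so that $a$ is rational, $a>\bar h$, and (A.7) still holds with $h^*$ in place of $\underline h$.

With $x=1$, Eq. (1) gives $P_k=\hat P_k(h^\circ)$ for $k\ge1$. Hence $X(h^\circ)=1$, and $F=F_0$ on $[h^\circ,\bar h]$. This proves (i), and shows that the right derivative at $h^\circ$ is $-W_0/h^\circ<0$. The left derivative is given by (2) with $T=1$. There $U\ge0$ and $W\le W_0-(C-1)\hat P_1$, so it is strictly larger. □

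## Appendix B

We keep the notation (7), and all cells have the load $a$ of Property 5. We first prove two supplementary lemmas.

A *gadget* is a finite acyclic network with rational routing probabilities and row sums below $1$. It has an output cell that sends no traffic, and it is fed by $d$ outside cells, taking less than $1/8$ of the departures of each. Every cell of a gadget is a source or is fed by a source.

**Lemma 1.** *There are a nondegenerate closed interval $I$ and a number $h^+<\bar h$ with the following property. For every continuous $f:[0,C]^d\to I$ and every $\eta>0$, there is a gadget such that, whenever the outside cells carry loads $y\in[0,C]^d$ and each cell of the gadget carries its response, the output load is within $\eta$ of $f(y)$ and all handoff loads in the gadget are below $h^+$.*

**Proof.** *The amplifier.* The map $G$ is analytic at its fixed point $h^*$, with multiplier $-\gamma$ of modulus greater than $1$. By Koenigs' theorem [16, Theorem 8.2], there is a real analytic $\Psi$ near $0$ with

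$$\Psi(0)=h^*,\qquad\Psi'(0)=1,\qquad G(\Psi(t))=\Psi(-\gamma t).$$

Let $h^+=(h^*+\bar h)/2$. Choose $t_0>0$ so that on $[-2t_0,2t_0]$ this identity holds, $h^\circ<\Psi<h^+$, and $F\circ\Psi$ is strictly monotone. Put $I=F(\Psi([-t_0,t_0]))$. As $k\to\infty$, the iterates of $G$ satisfy

$$G^{2k}(h^*+\gamma^{-2k}t)=\Psi\big(\gamma^{2k}\Psi^{-1}(h^*+\gamma^{-2k}t)\big)\longrightarrow\Psi(t), \tag{B.1}$$

uniformly for $|t|\le3t_0/2$. The map $G^{2k}$ is realized by a *head* cell followed by a chain of $2k$ cells. Each of these has bias $b$ and receives the fraction $q$ of the departures of its predecessor. The last cell is the output.

*The approximation.* Write $f=F\circ\Psi\circ\varphi$, where $\varphi$ is continuous and $|\varphi|\le t_0$. Let

$$V(z)=\lim_{\tau\downarrow0}\big(F(h^\circ+\tau z)-F(h^\circ)\big)/\tau.$$

By Property 5(ii), $V$ is linear on each half-line, the two slopes differ, and the right slope is nonzero.

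Consider the span of the functions $V(\alpha\cdot y+t)$ on $[0,C]^d$, with $\alpha\ge0$ and $t$ real. Taking $t\ge0$ shows that it contains all affine functions. It therefore contains every $\max\{0,\alpha\cdot y+t\}$, and its closure contains every $e^{\alpha\cdot y}$ with $\alpha\ge0$. By the Stone–Weierstrass theorem, the span is dense. So we can choose

$$\tilde\varphi=\sum_lc_lV_l,\qquad V_l=V(\alpha_l\cdot y+t_l),$$

with $|\tilde\varphi-\varphi|<t_0/4$ and $|F\circ\Psi\circ\tilde\varphi-f|<\eta/2$.

*The input stage.* Let $\tau=\gamma^{-2k/3}$. For each $l$, take a cell with bias $h^\circ+\tau t_l$ that receives the fractions $\tau\alpha_l$ from the outside cells. It carries $F(h^\circ)+\tau V_l+O(\tau^2)$.

- If $c_l>0$, this cell sends the fraction $\tau^2c_l$ to the head.
- If $c_l<0$, it sends the fraction $\tau$ to an extra cell with bias $h^*-\tau F(h^\circ)$. The extra cell carries $F(h^*)+\tau^2F'(h^*)V_l+O(\tau^3)$, and sends the positive fraction $\tau c_l/F'(h^*)$ to the head.

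In both cases the head receives a constant of size $O(\tau)$, plus $\tau^3c_lV_l+O(\tau^4)$. Give the head a bias equal to $h^*$ minus the sum of these constants. Its handoff load is then

$$h^*+\gamma^{-2k}\big(\tilde\varphi(y)+O(\tau)\big).$$

By (B.1), the output tends to $F(\Psi(\tilde\varphi(y)))$ uniformly in $y$. For large $k$, all biases are positive, the fractions used in the input stage are as small as required, and all handoff loads are below $h^+$. Fix such a $k$. By continuity, the routing probabilities can be replaced by nearby rationals. □

**Lemma 2.** *In the Markov model of a $K$-bounded network of $n'$ cells with loads $a$, for all parameters $x$ and every cell $i$,*

$$\operatorname{Var}\Lambda_i\le2K(a+C)\,n'\max_jq_{ji}^2.$$

**Proof.** The steady state is unique, because the empty state is reachable from every state. Start two copies of the chain from states that differ by one extra call. Give them the same new calls and admission coins, and the same clocks and destinations for their common calls.

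Acceptance probabilities are nonincreasing in the occupancy. So an arrival common to both copies is either treated alike, or accepted only by the smaller copy, in which case the copies merge. When the extra call moves, it either remains the only difference or is dropped. It ends at rate at least $1/K$. The copies therefore never differ by more than one call, and they differ at time $t$ with probability at most $e^{-t/K}$.

Let $f_t(N)$ be the expected value of $\Lambda_i$ at time $t$ when the chain starts from $N$. Adding or removing a call changes $f_t$ by at most $e^{-t/K}\max_jq_{ji}$. A transition changes it by at most twice that amount. If $c(N,N')$ denotes the transition rates, then in steady state

$$-\frac d{dt}\mathbb Ef_t(N)^2=\mathbb E\sum_{N'}c(N,N')\big(f_t(N')-f_t(N)\big)^2.$$

The total rate out of any state is at most $n'(a+C)$. Integrating over $t\ge0$ gives the bound. □

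**Proof of Theorem 2.** *Membership.* Consider the map of $[0,C]^{2n}$ that sends $(x_i,y_i)$ to

$$\big(\operatorname{proj}_{[0,C]}(x_i+p-B(a_i,h_i,x_i)),\ L(a_i,h_i,x_i)\big),\qquad h_i=\sum_jq_{ji}y_j.$$

It is computable in polynomial time and has a polynomial Lipschitz constant. For such maps, finding a point that is moved by at most $\delta$ is in PPAD [15,17]. At such a point, each cell has $|B-p|\le\delta$, or $B>p$ and $x_i\le\delta$, or $B<p$ and $x_i\ge C-\delta$. Also $y$ is within $Kn\delta$ of the solution of (4). An inverse polynomial $\delta$ therefore gives (5).

*Construction.* Measure carried loads on the scale $z=(y-\min I)/|I|$. Let $\sigma_c(z)$ be $0$ for $z\le c$, be $1$ for $z\ge c+0.1$, and be linear in between. By Lemma 1, fix three gadgets that compute, with error at most $0.05$ on this scale,

$$1-\sigma_{0.5}(\max\{z_u,z_v\}),\qquad\sigma_{0.4}(z_u),\qquad\sigma_{0.5}(z_u). \tag{B.2}$$

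Given a Pure-Circuit instance, use the first gadget for the output of each NOR gate, and the other two for the outputs of each PURIFY gate. Each gadget is fed by the output cells of the gadgets of its input nodes. An output cell feeds at most four gadgets, so its row sum is at most $1/2$.

The resulting network $\mathcal N$ has linear size and bounded degree, and it is $K$-bounded for a constant $K$. All its handoff loads are at most a constant $H$.

*Approximate solutions.* Call $y\in[0,C]^n$ *$\eta$-consistent* if $|y_i-F(h_i)|\le\eta$ for all $i$, where $h_i=\sum_jq_{ji}y_j$. The three gadgets are finite and acyclic, and $F$ is uniformly continuous on $[0,H]$. Hence, for a small enough constant $\eta$, every $\eta$-consistent $y$ has all $h_i<\bar h$, and each output is within $0.1$ of its value in (B.2). In particular, every equilibrium has $B=p$ in every cell.

On $[0,\bar h]$ the function $X$ is continuous and strictly decreasing. So $F=\Theta\circ X$ there, for a continuous function $\Theta$ on $[0,C]$. Decrease $\eta$ if necessary. Then, whenever $y$ is $\eta$-consistent and $|x_i-X(h_i)|\le\eta$, a fixed finite table of $\Theta$ converts $x_i$ into an estimate $\hat z_i$ with $|\hat z_i-z_i|\le0.05$.

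By compactness and the uniqueness of the minimizer $X(h)$, there is a constant $\varepsilon\in(0,p/2]$ such that, for all $h\in[0,H]$ and $x\in[0,C]$,

$$|B(a,h,x)-p|\le\min_\xi|B(a,h,\xi)-p|+2\varepsilon\ \Longrightarrow\ |x-X(h)|\le\eta,\quad |L(a,h,x)-F(h)|\le\eta/2. \tag{B.3}$$

Every $\varepsilon$-equilibrium thus gives an $\eta$-consistent $y$ and the estimates $\hat z$.

*Decoding.* Assign $0$ to a node if its output cell has $\hat z\le0.2$, assign $1$ if $\hat z\ge0.8$, and assign $\bot$ otherwise. A node assigned $0$ has $z\le0.25$, and a node assigned $1$ has $z\ge0.75$. Conversely, if the value in (B.2) is $0$ or $1$, the node is assigned that value.

These facts give the NOR rule and the copying rule of PURIFY. Finally, $z_u\le0.5$ gives $\sigma_{0.5}(z_u)=0$, and $z_u\ge0.5$ gives $\sigma_{0.4}(z_u)=1$. So at least one output of each PURIFY gate is in $\{0,1\}$, and the assignment is a solution. □

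**Proof of Theorem 3.** Take $\mathcal N$, $\eta$ and $\varepsilon$ as above, and let $n$ be the number of cells of $\mathcal N$. Replace each cell by $M$ copies. Route calls from each copy of $j$ to each copy of $i$ with probability $q_{ji}/M$. The new network is $K$-bounded.

Fix any parameters, not necessarily equal among copies. Let $y_j$ be the mean occupancy averaged over the copies of $j$. All copies of $i$ have the same handoff intensity $\Lambda_i$, whose mean is $h_i=\sum_jq_{ji}y_j\le H$. By Lemma 2, its standard deviation is at most

$$\zeta=\sqrt{2K(a+C)\,n/M}.$$

Take $M=cn^3$ for a large constant integer $c$, so that $n\zeta$ is as small a constant as we need.

Consider one copy of $i$, with parameter $x$ and occupancy $N$. Balancing the transitions between $N=k$ and $N=k+1$ gives

$$(k+1)\Pr[N=k+1]=\mathbb E\big[(a\phi_x(k)+\Lambda_i)\mathbf 1\{N=k\}\big]=(a\phi_x(k)+h_i)\Pr[N=k]+O(\zeta).$$

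By induction on $k$ and normalization, the law of $N$ is within $O(\zeta)$ of the solution of (1). The constants here depend only on $C$ and $p$.

Suppose that all sources are within $\varepsilon$ of the target. Then each carries at least $p/2$. Every other cell is fed by a source, so its $h_i$ is bounded below by a positive constant. For every copy we obtain

$$\bar B=B(a,h_i,x)+O(\zeta),\qquad\mathbb EN=L(a,h_i,x)+O(\zeta). \tag{B.4}$$

To see that the required parameters exist, give each copy the parameter of its cell in an equilibrium of $\mathcal N$. The sources then meet the target exactly. By (B.4), $y$ solves (4) with $\ell_1$ error $O(n\zeta)$. Since (4) is a contraction, $y$ is within $O(n\zeta)$ of the equilibrium loads. Hence $|\bar B-p|=O(n\zeta)\le\varepsilon/2$ in every copy.

Conversely, suppose that $|\bar B-p|\le\varepsilon$ in every copy. By (B.4), every copy satisfies the premise of (B.3). So $|x-X(h_i)|\le\eta$ and $|\mathbb EN-F(h_i)|\le\eta$. Averaging over the copies shows that $y$ is $\eta$-consistent in $\mathcal N$. The decoding above, applied to one copy of each output cell, solves the Pure-Circuit instance. □
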